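\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\pM}{\pi^{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title[Sharp lower bounds for the exploration cost]{Sharp lower bounds for the exploration cost in log-optimal investment with portfolio constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
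We study the exploration cost of entropy-regularized investment with logarithmic utility, $d$ Black--Scholes assets and portfolio weights restricted to a compact convex set. For one asset, Chau, Nguyen and Nguyen report from numerical examples that this cost grows with the investment domain. We determine how far this principle extends. Enlarging the domain divides the cost by at most $(2d+1)^2$, and the optimal factor is $(1+o(1))d^2$ as $d\to\infty$. It is approached, in nearly one-factor markets, by allowing collateralized short sales to an investor who could neither short nor borrow. If the Merton portfolio is the barycenter of the smaller domain, the cost, as a share of the unconstrained cost, can fall from order $\vartheta\in[1/d,1]$ to order $\vartheta^3$ and no further. For dilations about a feasible Merton portfolio, the optimal factor has order $d$. Whenever the Merton portfolio is feasible, we also determine the cost up to universal constants, in terms of a convex program and an effective dimension. When it is not feasible, we obtain two-sided bounds in which the exploration weight changes by a universal factor. These dimension-free estimates rely on the slicing theorem of Klartag and Lehec.
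\end{abstract}
\maketitle

\section{Introduction}

In reinforcement learning (RL), an agent randomizes her decisions in order to learn, and she gives up some reward by doing so. The exploratory formulation of \citet{wzz} describes this trade-off in continuous time. Actions are drawn from a density, and its entropy is rewarded at a rate $m>0$. The resulting loss in the original objective is the \emph{exploration cost}. With one risky asset, no constraint and horizon $T$, the optimal policy is Gaussian both for the mean--variance criterion \citep{wz} and for logarithmic utility \citep{jsw,cnn}. In both cases the cost is $mT/2$, whatever the market parameters.

\citet{cnn} restrict the portfolio weight to an interval $[a,b]$. For logarithmic utility they show that the optimal policy is a truncated Gaussian and that the cost is at most $mT/2$ if the Merton ratio lies in $(a,b)$. They draw two further conclusions from numerical examples. The first is that a broader investment domain has a higher cost. The second is that the cost is negligible once short selling and borrowing are both banned. They leave the case of several assets open. In that case the cost is a moment of a Gaussian law conditioned on a convex set, which in general has no closed form.

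In this paper we ask how much of this picture survives for $d$ assets and logarithmic utility. Let $L^K$ be the cost under a compact convex constraint $K$, and put $\ell(K)=2L^K/(mT)$. Without a constraint, $\ell=d$. We call $K$ \emph{centered} if its barycenter is the Merton portfolio $\pM$. If a broader domain were always more costly, then $K\subset K'$ would imply $L^K/L^{K'}\le1$. Table \ref{tab} gives the true worst case of this ratio. Each line is a lower bound on the cost of the broader domain, together with a matching example.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Broader domain $K'$ & Assumption on $K$ & Worst case of $L^K/L^{K'}$ & Reference\\
\midrule
any convex body & none & $(1+o(1))\,d^2$ & Theorems \ref{thm:incl}, \ref{thm:ex}\\
any convex body & centered & $\asymp d^2/(1+\ell(K))^2$ & Theorem \ref{thm:cube}\\
dilation about $\pM$ & $\pM\in K$ & $\asymp d$ & Theorem \ref{thm:dil}\\
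dilation about $\pM$ & centered & $\asymp 1$ & Corollary \ref{cor:centered}\\
\bottomrule
\end{tabular}
\medskip
\caption{The largest factor by which a broader domain can reduce the cost.}\label{tab}
\end{table}

In the example for the first line, the smaller domain is exactly the ban on short selling and borrowing. In a nearly one-factor market and for a suitable $m$, this ban leaves almost all of the unconstrained cost in place. Allowing collateralized short sales then reduces the cost to a share of about $d^{-2}$.

The second and fourth lines rest on an estimate of the cost itself (Theorem \ref{thm:formula}). If $\pM\in K$, then $L^K$ is comparable, with universal constants, to the sum of a bias term and $mT$ times an effective dimension. Both are read off the solution of one convex program, which is explicit for position limits. If $\pM\notin K$, related bounds hold after $m$ is changed by a universal factor.

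Several recent papers treat constraints in the exploratory framework. \citet{nn} consider an interval constraint under stochastic volatility. \citet[Appendix C]{wangzhang} observe, for an equilibrium mean--variance problem with one asset, that the cost need not be monotone in the position limit. \citet{lyyz} allow several assets, but constrain only the mean of the policy, because the normalizing constant of a truncated Gaussian does not factorize. We know of no earlier result that quantifies the failure of monotonicity, or that gives dimension-free two-sided bounds on the constrained cost.

Our tools come from convex geometry. For dilations of a domain symmetric about $\pM$, exact monotonicity of the cost is a restatement of the B-theorem of \citet{cfm}. That theorem fails without symmetry \citep{nt}, and the last two lines of Table \ref{tab} measure by how much. A different non-symmetric version appears in \citet{pp}. The proof of the first line adapts the polar-coordinate argument by which \citet{kls} bound the radius of an isotropic body. Theorem \ref{thm:formula} combines the entropic barrier of \citet{be} with the slicing theorem of \citet{kl}, whose proof uses a bound of \citet{guan}. The work closest to that step is on small-ball estimates \citep{dp,bizeul}, in particular the anisotropic estimates that \citet{bm} obtain through Gaussian tilts.

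Section \ref{sec:form} states the model. Section \ref{sec:cost} estimates the cost of a given constraint, and Section \ref{sec:broad} compares nested constraints. Section \ref{sec:ext} carries the general comparison over to quadratic utility and to random coefficients, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\medskip
\noindent\textbf{Notation.} A convex body is a compact convex subset of $\R^d$ with nonempty interior. We write $|y|_\Sigma^2=y^\top\Sigma y$, $\one=(1,\dots,1)^\top$, $y^-=\max(-y,0)$ and $\pi_e=3.14\ldots$. The differential entropy of a density or a random vector is $\cH$, and $\KL$ is relative entropy. The letters $c,C$ denote positive universal constants, which may change from line to line. They do not depend on $d$, the market, the constraint, $m$ or $T$. We write $A\asymp B$ if $cB\le A\le CB$.

\section{Formulation}\label{sec:form}

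The market has a bond with interest rate $r$ and $d$ stocks following geometric Brownian motions, with drift vector $\mu$ and positive definite covariance matrix $\Sigma$. The vector $\pi$ of wealth fractions held in the stocks must lie in a convex body $K$. Put
\[
\pM:=\Sigma^{-1}(\mu-r\one),\qquad f(\pi):=\tfrac12|\pi-\pM|_\Sigma^2 .
\]
The growth rate of the portfolio $\pi$ is
\begin{equation}\label{eq:growth}
r+\pi\cdot(\mu-r\one)-\tfrac12|\pi|_\Sigma^2=r+\tfrac12|\pM|^2_\Sigma-f(\pi).
\end{equation}
For initial wealth $x_0>0$, the classical problem of maximizing $\E\ln X_T$ therefore has the value
\[
v^K_0=\ln x_0+\Big(r+\tfrac12|\pM|_\Sigma^2-\min_Kf\Big)T .
\]

\subsection{Optimal investment with exploration}
We use the model of \citet{cnn} with $[a,b]$ replaced by $K$. A policy is a measurable family $\lambda(\cdot|t,x)$ of densities on $K$. Writing $\lambda_t=\lambda(\cdot|t,X^\lambda_t)$, the exploratory wealth follows
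\begin{equation}\label{eq:wealth}
\frac{dX^\lambda_t}{X^\lambda_t}=\Big(r+\int_K\pi\cdot(\mu-r\one)\lambda_t(\pi)\,d\pi\Big)dt+\Big(\int_K|\pi|_\Sigma^2\lambda_t(\pi)\,d\pi\Big)^{1/2}dW_t ,
\end{equation}
where $W$ is a scalar Brownian motion. A policy is admissible if \eqref{eq:wealth} has a unique positive strong solution. For a fixed exploration weight $m>0$, the agent maximizes
\begin{equation}\label{eq:obj}
\E\Big[\ln X_T^\lambda+m\int_0^T\cH(\lambda_t)\,dt\Big].
\end{equation}
If $\lambda^K$ is the optimal policy, the exploration cost is $L^K=L^K(m):=v_0^K-\E\ln X_T^{\lambda^K}$.

\subsection{Optimal policy and exploration cost}
The next statement is a direct extension of the one-asset case. Its last assertion is familiar from simulated annealing; see \citet{kv}.

\begin{prop}\label{prop:basic}
The optimal policy is $\lambda^K(\pi)\propto e^{-f(\pi)/m}$ on $K$, and
\begin{equation}\label{eq:cost}
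L^K(m)=T\Big(\int_Kf\lambda^K\,d\pi-\min_Kf\Big).
\end{equation}
The normalized cost $\ell(K):=2L^K/(mT)$ satisfies $0<\ell(K)<2d$, and $\ell(K)\le d$ if $\pM\in K$.
\end{prop}

\begin{proof}
The coefficients in \eqref{eq:wealth} are bounded. By It\^o's formula and \eqref{eq:growth},
\[
\E\ln X_T^\lambda=v_0^K-\E\int_0^T\!\!\int_K\big(f-\min_Kf\big)\lambda_t\,d\pi\,dt .
\]
By the Gibbs variational formula, $\lambda^K$ is the unique maximizer of $m\cH(\lambda)-\int f\lambda$ among densities on $K$. It does not depend on $(t,x)$, so it is admissible. This proves optimality and \eqref{eq:cost}.

The change of variables $z=\Sigma^{1/2}(\pi-\pM)/\sqrt m$ preserves $\ell$ and reduces the problem to $\Sigma=I$, $\pM=0$, $m=1$. We call these \emph{normalized coordinates}. In them,
\begin{equation}\label{eq:ell}
\ell(K)=\E|Z|^2-\min_{z\in K}|z|^2 ,
\end{equation}
where $Z$ is a standard Gaussian vector conditioned on $K$. Let $z_0$ attain the minimum. The field $(z-z_0)e^{-|z|^2/2}$ has nonnegative flux through $\partial K$, so the divergence theorem gives $\E[Z\cdot(Z-z_0)]\le d$. If $z_0=0$, this says $\ell(K)\le d$. In general, use $|z|^2-|z_0|^2=2z\cdot(z-z_0)-|z-z_0|^2$.
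\end{proof}

For an untruncated Gaussian, \eqref{eq:cost} gives the unconstrained cost $dmT/2$. Thus $\ell(K)/d$ is the share of that cost which remains under the constraint.

\begin{rem}
For $d=1$ and $\pM\in[a,b]$, \eqref{eq:cost} agrees with Proposition 4.1 of \citet{cnn}. When $\pM\notin[a,b]$, the term $-T\min_Kf$ has to be added to the formula printed in the arXiv version of that paper.
\end{rem}

\section{Exploration cost under a convex constraint}\label{sec:cost}

\subsection{Dimension-free bounds}
For $u$ in the interior of $K$, let $\eta_u$ be the density of maximal entropy on $K$ with mean $u$. Let $Q_u$ be its covariance matrix, and put $B_K(u):=-\cH(\eta_u)$. The function $B_K$ is the entropic barrier of \citet{be}. By standard facts on exponential families, it is smooth and strictly convex, it tends to $+\infty$ at $\partial K$, and
\begin{equation}\label{eq:eta}
\ln\eta_u(\pi)=B_K(u)+\nabla B_K(u)\cdot(\pi-u)\quad(\pi\in K),\qquad Q_u=\big(\nabla^2B_K(u)\big)^{-1}.
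\end{equation}
These objects depend only on the constraint. The market enters through
\[
D_m(u):=\tr\big[\Sigma Q_u(mI+\Sigma Q_u)^{-1}\big],\qquad
\Lambda_m(u):=T\Big(f(u)-\min_Kf+\frac m2D_m(u)\Big).
\]
The \emph{effective dimension} $D_m(u)\in(0,d)$ is a smoothed count of the eigenvalues of $\Sigma Q_u$ that exceed $m$. Finally, let
\begin{align*}
\bar\pi_m&:=\operatorname*{arg\,min}_u\big\{f(u)+mB_K(u)\big\},\\
\hat\pi_m&\in\operatorname*{arg\,min}_u\Big\{f(u)+mB_K(u)+\frac m2\ln\det\big(I+m^{-1}\Sigma Q_u\big)\Big\}.
\end{align*}
Both minima are attained, because $B_K$ blows up at $\partial K$ and the other terms are continuous and nonnegative. The first problem is strictly convex. In the second, any minimizer may be chosen.

\begin{thm}\label{thm:formula}
There is a universal constant $c_0\in(0,1)$ such that, for every market, every convex body $K$ and every $m>0$, the following hold.
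\begin{enumerate}
\item[(a)] If $\pM\in K$, then $L^K(m)\asymp\Lambda_m(\bar\pi_m)$.
\item[(b)] Whether or not $\pM\in K$, with $m_-=m/8$ and $m_+=2m/c_0$,
\[
\frac{c_0}{2}\,\Lambda_{m_-}(\hat\pi_{m_-})\le L^K(m)\le 8\,\Lambda_{m_+}(\hat\pi_{m_+}).
\]
\end{enumerate}
\end{thm}

The theorem separates two sources of cost. The entropy reward pulls the portfolio toward the bulk of $K$, which gives the bias $f(u)-\min_Kf$. Randomization around that portfolio then costs an amount of order $m$ per unit of time and per effective dimension.

\begin{rem}
For position limits $K=\prod_i[a_i,b_i]$, the density $\eta_u$ is a product, whatever the correlations between the assets. Put $h_i=(b_i-a_i)/2$ and $\chi(y)=\coth y-1/y$, with $\chi(0)=0$. Then $u=\bar\pi_m$ is determined by
\[
u_i=\frac{a_i+b_i}2+h_i\,\chi(h_i\theta_i),\qquad m\theta=\Sigma(\pM-u),
\]
and $Q_u$ is diagonal with entries $h_i^2\chi'(h_i\theta_i)$. No multivariate Gaussian integral is needed.
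\end{rem}

\subsection{Centered constraints}
Let $Q_K$ be the covariance matrix of the uniform law on $K$.

\begin{cor}\label{cor:centered}
If $K$ is centered, then
\begin{equation}\label{eq:centered}
L^K(m)\asymp mT\,\tr\big[\Sigma Q_K(mI+\Sigma Q_K)^{-1}\big].
\end{equation}
Hence $L^K\le CL^{K'}$ whenever $K$ and $K'$ are centered and $Q_K\preceq Q_{K'}$. This covers dilations of a centered body about $\pM$ by a factor at least one, and nested centered position limits.
\end{cor}

\begin{proof}
The barycenter minimizes both $f$ and $B_K$. So $\bar\pi_m=\pM$ and $\eta_{\bar\pi_m}$ is uniform, and Theorem \ref{thm:formula}(a) gives \eqref{eq:centered}. The right side of \eqref{eq:centered} increases with the eigenvalues of $\Sigma^{1/2}Q_K\Sigma^{1/2}$.
\end{proof}

\begin{rem}
The lower bound in \eqref{eq:centered} implies the slicing theorem for symmetric bodies, so a tool of that strength is needed. The argument follows \citet{dp}. In normalized coordinates, let $Y$ be uniform on $K=-K$, and put $\Psi(\beta)=-\ln\E e^{-\beta|Y|^2/2}$. Then $2\beta\Psi'(\beta)=\ell(\sqrt\beta K)$, and integrating \eqref{eq:centered} gives $\Psi(1)\ge c\ln\det(I+Q_K)$. By \citet{milman}, after a linear map we may assume that $K$ has volume one and that $\mathbb P(|Y|\le\sqrt d)\ge e^{-Cd}$. Then $\Psi(1)\le Cd$. Hence $\det Q_K\le e^{Cd}$, which is the slicing bound.
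\end{rem}

\section{Exploration cost of a broader investment domain}\label{sec:broad}

In this section, two constraints are always compared in the same market and with the same $m$.

\subsection{Arbitrary enlargements}
Let $\Gamma_d$ be the supremum of $L^K/L^{K'}$ over all markets with $d$ stocks, all $m>0$ and all convex bodies $K\subset K'$.

\begin{thm}\label{thm:incl}
For all convex bodies $K\subset K'$,
\begin{equation}\label{eq:incl}
\ell(K')\ge\frac{\ell(K)}{\big(d+1+\ell(K)/2\big)^2}.
\end{equation}
Moreover,
\[
d^2-2+\frac2d\le\Gamma_d\le(2d+1)^2\qquad\text{and}\qquad\lim_{d\to\infty}\frac{\Gamma_d}{d^2}=1 .
\]
\end{thm}

\begin{rem}
Monotonicity already fails for one asset. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In normalized coordinates,
\[
\lim_{b\to\infty}\ell([a,b])=1+\frac{a\varphi(a)}{1-\Phi(a)}-\max(a,0)^2 .
\]
This equals $0.712\ldots$ at $a=-1$, equals $1$ at $a=0$, and tends to $2$ as $a\to\infty$. Hence $\Gamma_1>2.8$.
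\end{rem}

\subsection{Short-selling and borrowing constraints}
The factor $d^2$ arises for the constraints
\[
\Delta:=\Big\{\pi:\ \pi_i\ge0,\ \sum_i\pi_i\le1\Big\}\ \subset\
K_\delta:=\Big\{\pi:\ 0\le\sum_i\pi_i\le1-\delta\sum_i\pi_i^-\Big\},\qquad\delta>0 .
\]
The set $\Delta$ bans short selling and borrowing. The convex body $K_\delta$ allows short sales, provided the portfolio stays net long and holds cash equal to at least $\delta$ times its short positions. For $\bar\sigma,\varepsilon>0$, consider the market
\begin{equation}\label{eq:market}
\Sigma=\bar\sigma^2\one\one^\top+\varepsilon I,\qquad\pM=\frac{1}{d(d+1)}\,\one .
\end{equation}
All risk premia are positive, and $\pM$ lies in the interior of $\Delta$. Without exploration, neither constraint binds.

\begin{thm}\label{thm:ex}
Let $d\ge2$. In the market \eqref{eq:market}, the limits $L_1:=\lim_{\varepsilon\to0}L^\Delta$ and $L_2:=\lim_{\delta\to0}\lim_{\varepsilon\to0}L^{K_\delta}$ exist, and the following hold.
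\begin{enumerate}
\item[(a)] $L_2\le\bar\sigma^2T/(2d^2)$ for every $m>0$.
\item[(b)] $L_1=(1-o(1))\,\bar\sigma^2T/2$ as $d\to\infty$, uniformly in $m\ge\bar\sigma^2/d$.
\item[(c)] For fixed $d$, $L_1/L_2\to d^2-2+2/d$ as $m\to\infty$.
\end{enumerate}
\end{thm}

At $m=\bar\sigma^2/d$, part (b) says that $L_1$ is asymptotically the full unconstrained cost $dmT/2$. The cause is the bias. Almost all the volume of $\Delta$ lies near full investment, so the entropy reward pushes the exposure $\sum_i\pi_i$ toward one. In $K_\delta$, the agent gains entropy by holding cash as collateral for long--short positions that carry almost no risk.

\subsection{Enlargements of a centered domain}
When the smaller domain is centered, the bias term in Theorem \ref{thm:formula}(a) vanishes, and a large cost is much harder to remove.

\begin{thm}\label{thm:cube}
\begin{enumerate}
\item[(a)] If $K\subset K'$ are convex bodies and $K$ is centered, then
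\[
\ell(K')\ge c\,\ell(K)\Big(\frac{1+\ell(K)}{d}\Big)^2 .
\]
\item[(b)] For every market, every $m>0$ and every $s\in(0,d]$, there are convex bodies $K\subset K'$, both symmetric about $\pM$, such that
\[
\frac s5\le\ell(K)\le s,\qquad\ell(K')\le8s\Big(\frac{1+s}{d}\Big)^2 .
\]
\end{enumerate}
\end{thm}

Thus, if a centered domain retains a share $\vartheta\ge1/d$ of the unconstrained cost, every broader domain retains a share at least $c\vartheta^3$, and this order is optimal. For uncorrelated assets, the example in (b) replaces position limits around $\pM$ by one limit on a weighted sum of absolute deviations from $\pM$. Theorem \ref{thm:ex} with $m=\bar\sigma^2/d$ shows that (a) fails if we assume only $\pM\in K$.

\subsection{Dilations}
For $\pM\in K$ and $t\ge1$, let $K^t:=\pM+t(K-\pM)\supset K$.

\begin{thm}\label{thm:dil}
If $\pM\in K$ and $t\ge1$, then $\ell(K^t)\ge\min\{\ell(K),c\}$. In particular, $L^K\le Cd\,L^{K^t}$. Conversely, the supremum of $L^K/L^{K^t}$ over all markets, all $m$, and all such $K$ and $t$ is at least $(1-o(1))d$ as $d\to\infty$.
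\end{thm}

\begin{rem}
Let $\gamma$ be the standard Gaussian measure. In normalized coordinates with $0\in K$, we have $\frac{d}{ds}\ln\gamma(e^sK)=d-\ell(e^sK)$. \citet{cfm} proved that $s\mapsto\ln\gamma(e^sK)$ is concave when $K=-K$. So the cost of a domain symmetric about $\pM$ never decreases under dilation. Corollary \ref{cor:centered} shows that centering is enough if a universal factor is allowed.
\end{rem}

\section{Extensions to quadratic utility and random coefficients}\label{sec:ext}

\citet{cnn} treat two further models, whose versions with $d$ assets are as follows.
\begin{enumerate}
\item[(Q)] The utility is $-\frac12(x-\kappa)^2$. The agent randomizes the vector $\theta$ of amounts held in the stocks, subject to $\theta+X_t\pM\in K$. Wealth has drift $rX_t+\int\theta\cdot(\mu-r\one)\lambda_t\,d\theta$ and squared volatility $\int|\theta|_\Sigma^2\lambda_t\,d\theta$.
\item[(R)] The utility is logarithmic. The coefficients $\mu$, $\Sigma$ and $\Sigma^{-1}$ are bounded measurable functions of an observed factor $y_t$, which the policy does not affect.
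\end{enumerate}

\begin{prop}
In both models, $K\subset K'$ implies $L^{K'}\ge L^K/\Gamma_d$.
\end{prop}

\begin{proof}
In (R), the proof of Proposition \ref{prop:basic} gives $L^K=\frac m2\E\int_0^T\ell_t(K)\,dt$, where $\ell_t$ is the normalized cost in the market frozen at $y_t$.

In (Q), put $\kappa_t=\kappa e^{-r(T-t)}$ and $g_t=\exp\{(2r-|\pM|^2_\Sigma)(T-t)\}$. The coefficients of $X$ grow at most linearly, so $X$ has finite moments of all orders. It\^o's formula for $\frac12g_t(X_t-\kappa_t)^2$ gives
\[
\tfrac12\E(X_T-\kappa)^2=\tfrac12g_0(x_0-\kappa_0)^2+\E\int_0^T\!\!\int\frac{g_t}2\big|\theta+X_t\pM-\kappa_t\pM\big|_\Sigma^2\,\lambda_t(\theta)\,d\theta\,dt .
\]
In the variable $\theta+X_t\pM\in K$, the classical and exploratory problems are again solved pointwise in $t$. The resulting wealth equations have Lipschitz coefficients. Hence $L^K=\frac m2\int_0^T\ell_t(K)\,dt$, where $\ell_t$ is computed with $(g_t\Sigma,\kappa_t\pM)$ in place of $(\Sigma,\pM)$.

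In both cases, integrate the inequality $\ell_t(K)\le\Gamma_d\,\ell_t(K')$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For logarithmic utility and convex constraints, a broader investment domain can be cheaper to explore by a factor $(1+o(1))d^2$, and by no more. For centered domains and for dilations, we have found the optimal factor up to universal constants. The conclusion of \citet{cnn} that the cost grows with the domain remains true, up to a universal factor, for centered position limits and for dilations of centered domains. We have not determined $\Gamma_d$ for a fixed $d$, and our estimate for binding constraints requires a change of the exploration weight. For general utilities the optimal policy depends on wealth, so the reduction to a static problem used here is not available.

\appendix

\section{Technical proofs of Section \ref{sec:cost}}

\subsection{Results used}
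We use three standard facts from information theory \citep{ct}. Relative entropy does not increase under measurable maps. A random vector in $\R^k$ with covariance $S$ has entropy at most $\frac12\ln\det(2\pi_ee\,S)$. For a probability measure $P$ and a bounded function $g$, the Gibbs formula states that
\begin{equation}\label{eq:gibbs}
-\ln\int e^{-g}\,dP=\min_{P'}\Big\{\KL(P'\|P)+\int g\,dP'\Big\},
\end{equation}
with the minimum attained at $dP'\propto e^{-g}dP$. We also use the following results.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa}.
\item[(F2)] A standard Gaussian vector conditioned on a convex body has covariance $\preceq I$ \citep{bl}.
\item[(F3)] Every log-concave random vector $Z$ satisfies $\E|Z|^4\le C(\E|Z|^2)^2$ \citep{borell}.
\item[(F4)] (Slicing theorem.) There is a universal constant $\mathsf L\ge1$ such that, for every $k$, every log-concave density on $\R^k$ with identity covariance is bounded by $\mathsf L^k$. This is due to \citet{kl}; for this form, see \citet[Lemma 2 and Theorem C]{bizeul}.
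\end{enumerate}
We set $c_0:=1/(2\pi_ee\,\mathsf L^2)<1$.

\subsection{Gaussian tilts of log-concave laws}
Part (i) below uses Jensen's inequality at the barycenter, in the spirit of \citet{fradelizi}. Part (ii) is a Laplace-transform form of the anisotropic small-ball estimate (compare \citealp{bm}), and we do not claim it as new. We derive it from (F4) by the reverse water-filling argument of rate--distortion theory. What matters later is that both determinants carry the same exponent.

\begin{lm}\label{lm:det}
Let $Y$ be a bounded random vector in $\R^d$ with a log-concave density and covariance $Q$.
\begin{enumerate}
\item[(i)] If $\E Y=0$, then $\E e^{\xi\cdot Y-|Y|^2/2}\ge\det(I+4Q)^{-1/2}$ for every $\xi\in\R^d$.
\item[(ii)] $\E e^{-|Y-y|^2/2}\le\det(I+c_0Q)^{-1/2}$ for every $y\in\R^d$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q$.

(i) Write $Y=(Y_1,Y_2)$, where $Y_1\in\R^k$ is the component along the eigenvectors with $q_i>2$. Let $\varphi_k$ be the standard Gaussian density on $\R^k$. Let $U$ be the sum of $Y_1$ and an independent standard Gaussian vector, and let $p$ be the density of $U$. The function
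\[
g(u):=\E\big[\varphi_k(u-Y_1)e^{\xi\cdot Y-|Y_2|^2/2}\big]=p(u)\,\E\big[e^{\xi\cdot Y-|Y_2|^2/2}\,\big|\,U=u\big]
\]
is log-concave by (F1). Since $\E U=0$ and $\E Y=0$, two applications of Jensen's inequality give
\[
\ln g(0)\ge\E\ln g(U)\ge-\cH(U)-\tfrac12\E|Y_2|^2 .
\]
Now $g(0)=(2\pi_e)^{-k/2}\E e^{\xi\cdot Y-|Y|^2/2}$ and $\cH(U)\le\frac12\sum_{q_i>2}\ln(2\pi_ee(1+q_i))$. Therefore
\[
-2\ln\E e^{\xi\cdot Y-|Y|^2/2}\le\sum_{q_i>2}\ln\big(e(1+q_i)\big)+\sum_{q_i\le2}q_i .
\]
For $k=0$, this inequality is Jensen's inequality itself. To conclude, note that $e(1+q)\le1+4q$ for $q\ge2$ and $e^q\le1+4q$ for $0\le q\le2$.

(ii) Let $P$ be the law of $Y$, and let $dP'\propto e^{-|z-y|^2/2}dP$. Let $S$ be the covariance of $Q^{-1/2}z$ under $P'$, with eigenvalues $0<s_1\le\dots\le s_d$. By \eqref{eq:gibbs} and the trace inequality $\tr(QS)\ge\sum_iq_is_i$,
\[
-2\ln\E e^{-|Y-y|^2/2}\ge2\KL(P'\|P)+\sum_iq_is_i .
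\]
Project $Q^{-1/2}z$ onto the span of the eigenvectors of $S$ with $s_i<c_0$, and let $k$ be the dimension of this span. Under $P$, the projection has a density bounded by $\mathsf L^k$, by (F1) and (F4). Under $P'$, its entropy is at most $\frac12\sum_{s_i<c_0}\ln(2\pi_ee\,s_i)$. Hence
\[
2\KL(P'\|P)\ge\sum_{s_i<c_0}\ln(c_0/s_i).
\]
If $s_i\ge c_0$, then $q_is_i\ge\ln(1+c_0q_i)$. If $s_i<c_0$, then
\[
\ln(c_0/s_i)+q_is_i\ge\ln\big((c_0/s_i)(1+q_is_i)\big)\ge\ln(1+c_0q_i).
\]
Summing over $i$ proves (ii).
\end{proof}

\begin{lm}\label{lm:moment}
Let $Y$ be as in Lemma \ref{lm:det}, with $\E Y=0$, and put $D=\tr[Q(I+Q)^{-1}]$. Let $Z$ have density proportional to $e^{-|z|^2/2}$ with respect to the law of $Y$. Then
\[
\frac{c_0}{16}\,D\le\tr\Cov Z\le\E|Z|^2\le\big(8+2\ln(8/c_0)\big)D .
\]
\end{lm}

\begin{proof}
By Jensen's inequality and Lemma \ref{lm:det},
\[
\tfrac14\E|Z|^2\le\ln\E e^{|Z|^2/4}=\ln\frac{\E e^{-|Y|^2/4}}{\E e^{-|Y|^2/2}}\le\frac12\sum_i\ln\frac{1+4q_i}{1+c_0q_i/2}.
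\]
The $i$th logarithm is at most $\min\{4q_i,\ln(8/c_0)\}\le(4+\ln(8/c_0))\,q_i/(1+q_i)$. This gives the upper bound.

For the lower bound, put $\beta=8/c_0$, $b=\E Z$ and $y=(1-1/\beta)b$. Then $|z|^2+(\beta-1)|z-b|^2\ge\beta|z-y|^2$ for all $z$. The same two tools give
\[
-\frac{\beta-1}2\tr\Cov Z\le\ln\E e^{-(\beta-1)|Z-b|^2/2}\le\ln\frac{\E e^{-\beta|Y-y|^2/2}}{\E e^{-|Y|^2/2}}\le-\frac12\sum_i\ln\frac{1+8q_i}{1+4q_i}.
\]
Since $\ln\frac{1+8q}{1+4q}\ge\frac{4q}{1+8q}\ge\frac{q}{2(1+q)}$, we obtain $\tr\Cov Z\ge D/(2\beta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:formula}}
(a) Let $u=\bar\pi_m$, so that $m\nabla B_K(u)=-\nabla f(u)$. Expanding $f$ around $u$ and using \eqref{eq:eta}, we find
\[
\lambda^K(\pi)\propto\exp\Big(-\frac{|\pi-u|_\Sigma^2}{2m}\Big)\eta_u(\pi).
\]
Let $Y$ and $Z$ have the laws of $\Sigma^{1/2}(\pi-u)/\sqrt m$ under $\eta_u$ and $\lambda^K$, respectively. Lemma \ref{lm:moment} applies to them with $D=D_m(u)$. Put $a=\Sigma^{1/2}(u-\pM)/\sqrt m$. Since $\min_Kf=0$,
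\[
\ell(K)=\E|Z+a|^2,\qquad\frac{2\Lambda_m(u)}{mT}=|a|^2+D .
\]
On the one hand, $\ell(K)\le2|a|^2+2\E|Z|^2\le C(|a|^2+D)$. On the other hand, $\ell(K)\ge\tr\Cov Z\ge cD$, and hence $|a|^2\le2\ell(K)+2\E|Z|^2\le C\ell(K)$. This proves (a).

(b) Put $w=f-\min_Kf$, which is nonnegative on $K$. For $\beta>0$, define
\[
F(\beta)=-\ln\int_Ke^{-\beta w}\,d\pi,\qquad
G(\beta)=\min_u\Big\{\beta w(u)+B_K(u)+\tfrac12\ln\det(I+\beta\Sigma Q_u)\Big\}.
\]
The function $F$ is increasing and concave, and $F'(1/m)=L^K(m)/T$. The function $G$ is a minimum of concave functions of $\beta$. Differentiating the one that attains the minimum shows that
\[
g(\beta):=\Lambda_{1/\beta}(\hat\pi_{1/\beta})/T\ge0
\]
is a supergradient of $G$ at $\beta$. We claim that
\begin{equation}\label{eq:sandwich}
G(c_0\beta)\le F(\beta)\le G(4\beta).
\end{equation}

Fix $u$ in the interior of $K$, and let $Y_u$ have the law of $\sqrt\beta\,\Sigma^{1/2}(\pi-u)$ under $\eta_u$. By \eqref{eq:eta} and the expansion of $w$ around $u$, there is $\xi\in\R^d$ such that
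\[
\int_Ke^{-\beta w}\,d\pi=e^{-\beta w(u)-B_K(u)}\,\E e^{\xi\cdot Y_u-|Y_u|^2/2}.
\]
Apply Lemma \ref{lm:det}(i), use $w\ge0$ and minimize over $u$. This gives $F(\beta)\le G(4\beta)$.

Next let $\lambda\propto e^{-\beta w}$ on $K$, and take $u$ to be its mean. By \eqref{eq:eta}, $\KL(\lambda\|\eta_u)=-\cH(\lambda)-B_K(u)$. Hence
\[
F(\beta)=\beta\int w\lambda\,d\pi-\cH(\lambda)=\beta w(u)+B_K(u)+\KL(\lambda\|\eta_u)+\frac\beta2\int|\pi-u|_\Sigma^2\,\lambda\,d\pi .
\]
By \eqref{eq:gibbs} and Lemma \ref{lm:det}(ii), the last two terms add up to at least
\[
-\ln\E e^{-|Y_u|^2/2}\ge\tfrac12\ln\det(I+c_0\beta\Sigma Q_u).
\]
As $c_0<1$ and $w\ge0$, this proves \eqref{eq:sandwich}.

Concavity and \eqref{eq:sandwich} now yield
\begin{align*}
F'(\beta)&\le\frac2\beta\big(F(\beta)-F(\beta/2)\big)\le\frac2\beta\big(G(4\beta)-G(c_0\beta/2)\big)\le8\,g(c_0\beta/2),\\
F'(\beta)&\ge\frac{c_0}{8\beta}\big(F(8\beta/c_0)-F(\beta)\big)\ge\frac{c_0}{8\beta}\big(G(8\beta)-G(4\beta)\big)\ge\frac{c_0}2\,g(8\beta).
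\end{align*}
Taking $\beta=1/m$ gives (b). \qed

\section{Technical proofs of Section \ref{sec:broad}}

\subsection{A one-dimensional inequality}

\begin{lm}\label{lm:ray}
Let $n\ge1$ be real. Let $S$ have a density proportional to $s^{n-1}g(s)$ on $(0,\rho]$, where $g\ge0$ is nonincreasing. If $\psi$ is a polynomial of degree at most two that is nonnegative on $[0,\rho]$, then $\E\psi(S)\ge\psi(0)/(n+1)^2$.
\end{lm}

\begin{proof}
The superlevel sets of $g$ are intervals starting at $0$. So the law of $S$ is a mixture of the densities $ns^{n-1}/t^n$ on $[0,t]$, with $0<t\le\rho$. For each of them we have the Gauss--Radau identity
\[
\frac n{t^n}\int_0^t\psi(s)s^{n-1}\,ds=\frac{\psi(0)}{(n+1)^2}+\frac{n(n+2)}{(n+1)^2}\,\psi\Big(\frac{n+1}{n+2}\,t\Big),
\]
which is checked on $\psi=1,s,s^2$. The last term is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:incl}}
Work in normalized coordinates. Put $M=\ell(K)<2d$ and $w(z)=|z|^2-\min_{K'}|\cdot|^2$. The minimum of $w$ on $K'$ is zero, and its mean under $\lambda^K$ is at least $M$. Since $K'$ is connected, there is $p\in K'$ with $w(p)=M$.

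Disintegrate $\lambda^{K'}$ in polar coordinates around $p$. Given the direction $\xi$, the distance to $p$ has a density proportional to $s^{d-1}e^{-\psi(s)/2}$ on an interval $[0,\rho]$, where $\psi(s)=w(p+s\xi)$. The polynomial $\psi$ is convex, quadratic and nonnegative on $[0,\rho]$, and $\psi(0)=M$. Let $\bar\psi$ be its conditional mean. By \eqref{eq:ell}, $\ell(K')$ is the average of $\bar\psi$ over $\xi$. It is therefore enough to bound $\bar\psi$ from below on each ray.

\emph{Step 1: proof of \eqref{eq:incl}.} By convexity, $s\psi'(s)\ge\psi(s)-M\ge-M$. So $s^{-M/2}e^{-\psi(s)/2}$ is nonincreasing on $(0,\rho]$. Lemma \ref{lm:ray} with $n=d+M/2$ gives
\[
\bar\psi\ge\frac{M}{(d+1+M/2)^2}.
\]
This proves \eqref{eq:incl}. Since $M<2d$, it also gives $\Gamma_d\le(2d+1)^2$.

\emph{Step 2: the asymptotic constant.} Put $\zeta=d^{-1/2}$. Assume that $d$ is large enough for
\[
d-1\ge3\ln d\qquad\text{and}\qquad\frac{e^{-\zeta/2}\,\zeta}{(2+3\ln d)^2}\ge\frac2d .
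\]
Note that $2/d\ge M/d^2$. Let $J=\{s\in[0,\rho]:\psi(s)\le\zeta\}$. If $J$ is a null set, then $\bar\psi\ge\zeta\ge M/d^2$. Otherwise $J=[s_0,s_1]$ with $s_0<s_1$. Conditioning on $J$ can only lower the mean of $\psi$, so
\begin{equation}\label{eq:J}
\bar\psi\ge e^{-\zeta/2}\,\frac{\int_J\psi(s)s^{d-1}\,ds}{\int_Js^{d-1}\,ds}.
\end{equation}
Put $k=(d-1)(1-s_0/s_1)$.

Suppose that $k<3\ln d$. Then $s_0>0$, so $\psi(s_0)=\zeta$. The function $s^{d-1}(s-s_0)^{-k}$ is nonincreasing on $(s_0,s_1]$, because $(d-1)(1-s_0/s)\le k$ there. Apply Lemma \ref{lm:ray} in the variable $s-s_0$, with $n=k+1$. The ratio in \eqref{eq:J} is then at least $\zeta/(k+2)^2$, and so $\bar\psi\ge2/d\ge M/d^2$.

Suppose that $k\ge3\ln d$. Then $(s_0/s_1)^d\le e^{-k}\le d^{-3}$. Moreover $\psi\le M$ on $[0,s_0]$: if $s_0>0$, then $\psi(s_0)=\zeta<M=\psi(0)$ and $\psi$ is convex. Lemma \ref{lm:ray} on $[0,s_1]$, with $n=d$, shows that the ratio in \eqref{eq:J} is at least
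\[
\frac d{s_1^d}\Big(\int_0^{s_1}\psi(s)s^{d-1}\,ds-\int_0^{s_0}\psi(s)s^{d-1}\,ds\Big)\ge M\Big(\frac1{(d+1)^2}-\frac1{d^3}\Big).
\]

In all cases $\bar\psi\ge(1-Cd^{-1/2})M/d^2$. Hence $\limsup\Gamma_d/d^2\le1$. The lower bound on $\Gamma_d$ is trivial for $d=1$, and for $d\ge2$ it follows from Theorem \ref{thm:ex}(c), proved next. \qed

\subsection{Proof of Theorem \ref{thm:ex}}\label{app:ex}
Put $s=\sum_i\pi_i$, $\alpha=1/(d+1)$ and $\beta=\bar\sigma^2/m$. On both domains $\min f=0$. As $\varepsilon\to0$, $f$ converges to $\frac12\bar\sigma^2(s-\alpha)^2$, uniformly on compact sets. The limiting costs therefore depend only on the law of $s$ under the uniform measure on each domain.

On $\Delta$, the density of $s$ is proportional to $p_1(s):=s^{d-1}$ on $[0,1]$. For $K_\delta$, write $\pi=(s/d)\one+y/\delta$ with $y\perp\one$. The slice of $K_\delta$ at level $s\in[0,1]$ is
\[
\Big\{y\perp\one:\ \sum_i(y_i+\delta s/d)^-\le1-s\Big\}.
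\]
On $\one^\perp$, the function $N(y)=\sum_iy_i^-=\frac12\sum_i|y_i|$ is a norm. The slice contains $\{N\le1-s\}$ and is contained in $\{N\le1-s+\delta\}$. So, as $\delta\to0$, the density of $s$ converges uniformly to a multiple of $p_2(s):=(1-s)^{d-1}$. It follows that $L_j=\frac12\bar\sigma^2TA_j(\beta)$ for $j=1,2$, where
\[
A_j(\beta):=\frac{\int_0^1(s-\alpha)^2e^{-\beta(s-\alpha)^2/2}p_j(s)\,ds}{\int_0^1e^{-\beta(s-\alpha)^2/2}p_j(s)\,ds}.
\]
Each $A_j$ is nonincreasing, since $-2A_j'$ is a variance. The Beta laws given by $p_1$ and $p_2$ have means $1-\alpha$ and $\alpha$, and both have variance $V=d/((d+1)^2(d+2))$. Thus
\[
A_2(\beta)\le A_2(0)=V\le d^{-2},\qquad
\frac{A_1(0)}{A_2(0)}=1+\frac{(1-2\alpha)^2}{V}=d^2-2+\frac2d .
\]
This proves (a) and (c).

For (b), we have $A_1(d)\le A_1(\beta)\le1$ whenever $\beta\le d$. At $\beta=d$, the weight in $A_1$ is proportional to
\[
\exp\big\{(d-1)(\ln s-s^2/2)\big\}\,e^{d\alpha s-s^2/2}.
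\]
The last factor lies in $[e^{-1/2},e]$, and $\ln s-s^2/2$ is strictly increasing on $(0,1]$. So the normalized weight concentrates at $s=1$ as $d\to\infty$, and $A_1(d)\to1$. \qed

\subsection{Proof of Theorem \ref{thm:cube}}
Work in normalized coordinates.

(a) If $\ell(K)\le1$, the claim follows from \eqref{eq:incl}. It therefore suffices to prove that $\ell(K')\ge c\,\ell(K)^3/d^2$.

Let $Y\sim\lambda^K$ and $Z\sim\lambda^{K'}$ be independent. Since $0\in K$, we have $\E|Y|^2=\ell(K)\le d$ and $\E|Z|^2=\ell(K')$. Put $\tau=\tr\Cov Y$. Lemma \ref{lm:moment}, applied to the uniform law on the centered body $K$, gives $\tau\ge c\,\ell(K)$.

For $t\in(0,\frac12]$, let $U=(1-t)Z+tY$. This vector takes values in $K'$, so the optimality of $\lambda^{K'}$ gives
\[
\cH(U)-\tfrac12\E|U|^2\le\cH(Z)-\tfrac12\E|Z|^2 .
\]
By convexity, $\E|U|^2\le\E|Z|^2+td$. The mutual information $\mathcal I$ between $Y$ and $U$ therefore satisfies
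\begin{equation}\label{eq:info}
\mathcal I=\cH(U)-\cH(Z)-d\ln(1-t)\le\tfrac12td+2td\le3td .
\end{equation}

Now apply \eqref{eq:gibbs} with $P$ the law of $Y$, $P'$ its conditional law given $U=u$, and $g(y)=\frac12|y-u/t|^2$. Use Lemma \ref{lm:det}(ii) and average over $u$ to obtain
\[
\mathcal I+\tfrac12\E|Y-U/t|^2\ge\tfrac12\ln\det(I+c_0\Cov Y)\ge\frac{c_0\tau}4 .
\]
The last step uses (F2) and $\ln(1+x)\ge x/2$ on $[0,1]$. Since $Y-U/t=-(1-t)Z/t$, combining this with \eqref{eq:info} gives
\[
3td+\frac{\ell(K')}{2t^2}\ge\frac{c_0\tau}4 .
\]
Choose $t=c_0\tau/(24d)$, which is at most $\frac12$. Then
\[
\ell(K')\ge\frac{c_0^3\,\tau^3}{2304\,d^2}\ge c\,\frac{\ell(K)^3}{d^2}.
\]

(b) Let $k=\lceil s\rceil\le d$ and $h=\sqrt{s/k}\le1$. For $\varepsilon\in(0,1)$, take
\[
K=[-h,h]^k\times[-\varepsilon,\varepsilon]^{d-k}\ \subset\
K'=\Big\{z:\ \sum_{i\le k}\frac{|z_i|}{2kh}+\sum_{i>k}\frac{|z_i|}{2d\varepsilon}\le1\Big\}.
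\]
For $a\le1$, a standard normal variable conditioned on $[-a,a]$ has second moment between $e^{-1/2}a^2/3\ge a^2/5$ and $a^2/3$. Hence $s/5\le\ell(K)\le(s+d\varepsilon^2)/3$.

The weight $e^{-|z|^2/2}$ decreases in $|z|$, so $\ell(K')$ is at most the second moment of the uniform law on $K'$. Each coordinate of the uniform law on the unit $\ell_1$ ball has second moment $2/((d+1)(d+2))$. Therefore
\[
\ell(K')\le\frac{8(k^3h^2+d^3\varepsilon^2)}{(d+1)(d+2)},\qquad\text{where }k^3h^2=sk^2\le s(1+s)^2 .
\]
Both claims hold once $\varepsilon$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:dil}}
In normalized coordinates, put $g(s)=\ell(e^sK)$ for $s\ge0$, and let $Z\sim\lambda^{e^sK}$. Write $Z=e^sy$ with $y\in K$ and differentiate. By (F3),
\[
g'(s)=2g(s)-\Var|Z|^2\ge2g(s)-Cg(s)^2 .
\]
So $g'>0$ wherever $g<2/C$, and hence $g(s)\ge\min\{g(0),2/C\}$. Together with $\ell(K)\le d$, this gives the first two assertions.

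For the converse, take $K=\Delta$ in the market \eqref{eq:market}, with $m=\bar\sigma^2/d$. In the notation of Appendix \ref{app:ex},
\[
\lim_{\varepsilon\to0}\ell(\Delta^t)=t^2d\,A_1(t^2d).
\]
At $t=1$ this is $(1-o(1))d$ as $d\to\infty$. For fixed $d$, the function $p_1$ is continuous and positive at the interior point $\alpha$. The substitution $s=\alpha+x/\sqrt\beta$ and dominated convergence then give $\beta A_1(\beta)\to1$ as $\beta\to\infty$. Letting first $\varepsilon\to0$ and then $t\to\infty$ completes the proof. \qed

\end{document}
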